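# A Sharp Critical Delay for Non-Concave Control of SPDEs with Jumps through the Brownian Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study quasilinear parabolic SPDEs with jumps and Lipschitz data. A bounded scalar control is added to the driving Brownian noise, has a 1-strongly convex cost, and sees the noise with a delay $\delta>0$. No concavity in the state is assumed. Let $\Lambda$ be the $L^1$-Lipschitz constant of the expected reward as a function of the control. If $\Lambda^2\delta<\pi/8$, then there is exactly one optimal control, this control and its state are Malliavin differentiable, and, under a second-order bound on the reward, every critical point is optimal. Examples with smooth coefficients show that $\pi/8$ cannot be increased in any of these three statements. In one of them no optimal state has Malliavin smoothness of any positive order.

**AMS Subject Classification:** 93E20, 60H07, 60H15.

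**Key words:** Malliavin calculus, maximum principle, delayed information, non-concave control, sharp constant.

## 1 Introduction

The purpose of this paper is to find out how far the Malliavin calculus approach to stochastic control can be carried when the problem is not concave and the information is delayed. Our starting point is the work of Meyer-Brandis, Menoukeu Pamen, Proske and Binti Salleh [10], which extends the maximum principle of [11] to quasilinear SPDEs with jumps. It derives a Hamiltonian equation for critical points without concavity. It allows partial information, with delay as the model case.

Two questions remain open there. The Malliavin differentiability of the functional $K$ from which the Hamiltonian is built is a hypothesis ([10, Section 3.2, condition 5]), although it concerns a control that has yet to be found. Also, nothing ensures that a critical point is optimal.

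We answer both questions when the control $u(t)$ enters through $u(t)dt+dB(t)$. We assume deterministic Lipschitz data, a compact control interval and a 1-strongly convex cost. Let $\Lambda$ be the largest marginal reward of a unit of control, defined in (2.3).

- If $\delta>0$ and $\Lambda^2\delta<\pi/8$, then a unique optimal control exists, and it and its state lie in $\mathbb D_{1,2}$. So does $K$ if the rewards have Lipschitz derivatives. Under a second-order bound on the reward, there is no other critical point.
- If $\pi/8$ is replaced by any larger number, then uniqueness, differentiability and sufficiency all fail. This happens for linear heat equations with additive noise and smooth rewards on a finite union of intervals.

The horizon, the Lévy measure and the nonlinearities affect the threshold only through $\Lambda$.

The Malliavin approach has since been extended in several directions; see [12] for partially observed SPDEs. Malliavin differentiability of coupled forward-backward systems on Wiener space is known on short intervals or in the presence of a Lipschitz decoupling field; see [14] and its references. These results concern full information. Control with delayed information is treated in [13] through a master equation. We know of no earlier result that identifies a critical delay for the properties above.

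Under full information, existence without concavity goes back to Beneš [1] and Duncan and Varaiya [4], who use the convexity of the set of Girsanov densities. See [2] for quadratic cost. A delay destroys this convexity, because the drift of a mixture depends on the most recent noise. Our main step is to measure this defect with the best constant. We then obtain differentiability by resampling the noise, an idea taken from [5] and [6].

Section 2 describes the control problem. Section 3 proves the positive result (Theorem 6). Section 4 applies it to harvesting (Theorem 7) and constructs the counterexamples (Theorem 8).

## 2 Framework

Let $\omega=(B,N)$ be the canonical pair consisting of a Brownian motion and an independent Poisson random measure with Lévy measure $\nu$ on $\mathbb R_0=\mathbb R\setminus\{0\}$. Write $(\Omega,\{\mathcal F_t\}_{t\le T},P)$ for its stochastic basis and $\widetilde N$ for the compensated measure. On a bounded open set $G\subset\mathbb R^d$ consider

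$$
\begin{aligned}
d\Gamma={}&[L\Gamma+b(t,x,\Gamma,\nabla\Gamma)]\,dt+\sigma(t,x,\Gamma,\nabla\Gamma)\,\big(u(t)\,dt+dB(t)\big)\\
&+\int_{\mathbb R_0}\theta(t,x,\Gamma,\nabla\Gamma,z)\,\widetilde N(dt,dz),
\end{aligned}\tag{2.1}
$$

with zero boundary values and a given $\Gamma(0)\in L^2(G)$.

Fix a compact interval $U$ and a delay $\delta>0$, and put $\underline t=(t-\delta)^+$. A *control* is a $U$-valued predictable process. It is *delayed* if it is predictable for $\{\mathcal F_{\underline t}\}$. The delayed controls form the admissible class $\mathcal A$. The reward and the performance are

$$
R(u)=E\Big[\int_0^T\!\!\int_G\big(f_0(t,x,\Gamma)+u(t)f_1(t,x,\Gamma)\big)dx\,dt+\int_Gg(x,\Gamma(T))\,dx\Big],
$$

$$
J(u)=R(u)-E\int_0^Tc(u(t))\,dt,\qquad J^*=\sup_{u\in\mathcal A}J(u).\tag{2.2}
$$

We call $u\in\mathcal A$ *critical* if $\frac{d}{dy}J(u+y(u'-u))|_{y=0+}\le0$ for all $u'\in\mathcal A$. This includes the critical points of [10, Theorem 4].

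Let $\Lambda$ be the least constant such that

$$
|R(u)-R(u')|\le\Lambda\,E\int_0^T|u-u'|\,dt\tag{2.3}
$$

for all controls $u,u'$, delayed or not. Set

$$
\kappa=\tfrac12-\Lambda\sqrt{2\delta/\pi}.
$$

Then $\kappa>0$ exactly when $\Lambda^2\delta<\pi/8$.

## 3 Optimal Control below the Critical Delay

### 3.1 Some facts from Malliavin calculus

A square integrable $F$ with values in a separable Hilbert space has a Wiener–Poisson chaos expansion $F=\sum_kI_k(F_k)$, with $E\|F\|^2=\sum_kk!\|F_k\|^2$; see [3]. For $q>0$ we write $F\in\mathbb D_{q,2}$ if $\sum_kk^qk!\|F_k\|^2<\infty$. The space $\mathbb D_{1,2}$ is the common domain of the derivatives $D_t$ and $D_{t,z}$.

Give $\Omega^2$ the product measure, the product filtration $\{\mathcal G_t\}$ and coordinates $(\omega,\omega^\circ)$. For an interval $I$, let $\omega^I=(B^I,N^I)$ have the increments of $\omega^\circ$ on $I$ and those of $\omega$ elsewhere.

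**Lemma 1** *If the sums $\sum_IE\|F(\omega)-F(\omega^I)\|^2$ over the dyadic partitions of $[0,T]$ are bounded, then $F\in\mathbb D_{1,2}$.*

**Proof.** Each term equals $2E\|F-E[F\mid\text{noise outside }I]\|^2$. This conditional expectation deletes the part of each kernel on which some time variable lies in $I$. The sum is therefore $2\sum_kk!\int n_k\|F_k\|^2$, where $n_k$ counts the intervals met by $t_1,\dots,t_k$. Under refinement $n_k\uparrow k$ almost everywhere, and monotone convergence applies. ∎

### 3.2 Assumptions

Write $\|\cdot\|$ for the norm of $L^2(G)$, let $V=H_0^1(G)$, and abbreviate $\sigma(t,\cdot,\varphi,\nabla\varphi)$ to $\sigma(t,\varphi)$, and likewise for $\theta$. All coefficients are deterministic and measurable. Conditions 1–3 are assumed throughout.

1. The functions $b,\sigma$ and the $L^2(\nu)$-valued function $\theta$ are Lipschitz in the state and its gradient, and bounded when these vanish, uniformly in $(t,x)$. The function $\sigma$ is bounded.

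2. The operator $L:V\to V^*$ is linear and bounded. There are $c_0>0$ and $C$ such that, for $\varphi,\varphi'\in V$ and $w=\varphi-\varphi'$,
$$
2\langle Lw,w\rangle+\|\sigma(t,\varphi)-\sigma(t,\varphi')\|^2+\int\|\theta(t,\varphi,z)-\theta(t,\varphi',z)\|^2\nu(dz)\le-c_0\|w\|_V^2+C\|w\|^2 .
$$

3. The functions $f_0,f_1,g$ are Lipschitz in the state variable $\gamma$ and bounded at $\gamma=0$, uniformly in $(t,x)$. The function $f_1$ is bounded. The cost $c$ is $C^1$, and $c(u)-u^2/2$ is convex.

The next condition is needed only for sufficiency. It is verified for semilinear equations in Section 4.1.

4. $R$ has directional derivatives $R'(u;u'-u)$ on $\mathcal A$. There is $C$ such that, whenever $u,u'\in\mathcal A$ agree outside an interval of length $h$,
$$
R(u')\le R(u)+R'(u;u'-u)+Ch\,E\int_0^T|u'-u|^2dt .
$$

Below, $C$ denotes constants that do not depend on the controls or on the time intervals under consideration.

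### 3.3 A representation of the reward

By a *basis* we mean any filtered probability space that carries a Brownian motion $W$ and a Poisson random measure $N$ with Lévy measure $\nu$, both relative to its filtration. Controls, delayed controls, $R$ and $J$ are defined there as before. The constants $\Lambda$ and $J^*$ always refer to the canonical basis.

Under conditions 1 and 2, equation (2.1) is monotone and coercive. For every control on a basis it has a pathwise unique variational solution, with $\sup_tE\|\Gamma(t)\|^2+E\int_0^T\|\Gamma\|_V^2dt<\infty$, and Itô's formula holds for the squared norm [7, 8].

Let $\Gamma^0$ be the canonical solution without control, and define $\Phi\in L^2(P)$ by

$$
\Phi=\int_0^T\!\!\int_Gf_0(t,x,\Gamma^0)\,dx\,dt+\int_0^T\!\!\int_Gf_1(t,x,\Gamma^0)\,dx\,dB(t)+\int_Gg(x,\Gamma^0(T))\,dx .
$$

Girsanov's theorem turns $W+\int_0^\cdot u\,dt$ into a Brownian motion and leaves the compensator of $N$ unchanged. By pathwise uniqueness, the controlled state is $\Gamma^0$ evaluated at $(W+\int_0^\cdot u\,dt,N)$. Hence, on every basis,

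$$
R(u)=E\,\Phi_u,\qquad \Phi_u:=\Phi\Big(W+\int_0^\cdot u\,dt,\;N\Big).\tag{3.1}
$$

**Lemma 2** *We have $\Lambda<\infty$. Moreover, let $u,u'$ be controls on a basis that agree outside an interval of length $h$. Suppose that their states $\Gamma,\Gamma'$ are driven either by the same noise (then put $I=\emptyset$), or by $\omega$ and $\omega^I$ on $\Omega^2$. With each payoff evaluated at its own noise,*

$$
\sup_tE\|\Gamma(t)-\Gamma'(t)\|^2+E|\Phi_u-\Phi_{u'}|^2\le C\Big(e_I+h\,E\int_0^T|u-u'|^2dt\Big),\tag{3.2}
$$

*where $e_I=E\int_I(1+\|\Gamma\|_V^2+\|\Gamma'\|_V^2)\,dt$.*

**Proof.** Put $w=\Gamma-\Gamma'$. Itô's formula, conditions 1 and 2, and Young's inequality give

$$
d\|w\|^2\le C\big(\|w\|^2+|u-u'|\|w\|+1_I(1+\|\Gamma\|_V^2+\|\Gamma'\|_V^2)\big)dt+dM
$$

with a local martingale $M$. On the interval where the controls differ, use $|u-u'|\|w\|\le h|u-u'|^2+h^{-1}\|w\|^2$. Gronwall's lemma then bounds the first term of (3.2). The bound for the second follows from condition 3, the Itô isometry and $(\int|u-u'|)^2\le h\int|u-u'|^2$.

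For $I=\emptyset$, apply the concave function $y\mapsto\sqrt{\epsilon+y}$ to $\|w\|^2$, use Gronwall's lemma and let $\epsilon\to0$. This gives $E\|w(t)\|\le CE\int_0^T|u-u'|dt$, so $\Lambda<\infty$. ∎

For $a\in\mathcal A$ and $s\in[0,T]$ let

$$
J_s(a)=\sup\{J(u):u\in\mathcal A,\ u=a\text{ on }(0,s]\}.
$$

Thus $J_0(a)=J^*$. The next lemma shows that extra randomness does not help the controller.

**Lemma 3** *On any basis, let $\alpha$ be a control and $\beta$ a delayed control, both equal to $a(W,N)$ on $(0,s]$. Then*

$$
R(\alpha)-\Lambda E\int_0^T|\alpha-\beta|\,dt-E\int_0^Tc(\beta)\,dt\le J_s(a).\tag{3.3}
$$

*In particular, $J(\beta)\le J^*$ for every delayed control on every basis.*

**Proof.** On the canonical basis this follows from (2.3).

In general, let $t_j=j\delta/n$. On $(t_j,t_{j+1}]\cap(s,T]$ replace each control by its average over $(t_{j-1},t_j]$, or by a fixed point of $U$ if $j=0$. The new controls converge in $L^2$ as $n\to\infty$, and the second is still delayed. By Lemma 2 it suffices to treat them.

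Call the averages $\alpha_j,\beta_j$. The vectors $\xi_0=(\alpha_0,\beta_0,\dots,\beta_n)$ and $\xi_j=(\alpha_j,\beta_{j+n})$, $j\ge1$, are known at time $t_j$; entries beyond $T$ are omitted. Every probability kernel into a Euclidean space is realized by a measurable function of its argument and an independent uniform variable [9, Lemma 3.22]. Use this to generate each $\xi_j$ from its conditional law given $\xi_0,\dots,\xi_{j-1}$ and the noise up to $t_j$.

The noise increments after $t_j$ are independent of everything known at $t_j$. The construction therefore reproduces the joint law of the noise and the two controls. By (3.1), it preserves the left side of (3.3). For fixed values of the uniform variables we obtain controls on the canonical basis, the second one delayed, which equal $a$ on $(0,s]$. Integrating (3.3) for these controls proves the lemma. ∎

### 3.4 Mixtures of delayed controls

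We work on $\Omega^2$ and use versions of the controls that are predictable for the uncompleted filtrations. Fix $s\in[0,T]$. For a delayed control $u$ put

$$
S_u(\omega,\omega^\circ)=\Big(B+\int_0^\cdot u1_{(s,T]}\,dt,\;N,\;\omega^\circ\Big).
$$

Since $\delta>0$, this map can be inverted successively on intervals of length $\delta$, and its inverse is adapted. Thus the *feedback form* $v=u\circ S_u^{-1}$ is again a delayed control. The same argument shows that every delayed $v$ arises in this way. By Girsanov's theorem,

$$
E[F\circ S_u]=E[Z_TF],\qquad Z_t=\exp\Big(\int_s^{t\vee s}v\,dB-\tfrac12\int_s^{t\vee s}v^2dr\Big).\tag{3.4}
$$

Let $u'$ be a second delayed control, with corresponding $v'$ and $Z'$. Write $\bar E$ for expectation under the density $\bar Z_T$, where $\bar Z=(Z+Z')/2$. Define

$$
\lambda_t=\frac{Z_t}{Z_t+Z'_t},\qquad m_t=\lambda_t(1-\lambda_t),\qquad d_t=(v_t-v'_t)1_{t>s},\qquad
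\mathcal D=\bar E\int_0^Tm_{\underline t}\,d_t^2\,dt .
$$

These objects depend only on the restrictions of $u,u'$ to $(s,T]$. Under $\bar E$, the process $\lambda$ is a martingale, so $m$ is a supermartingale.

**Proposition 4** *For every $F$ with $\bar EF^2<\infty$,*

$$
\big|E[(Z_T-Z'_T)F]\big|\le2\sqrt{\mathcal D}\,(\bar EF^2)^{1/2},\qquad
E\int_s^{(s+\delta)\wedge T}|u-u'|^2dt\le4\mathcal D.\tag{3.5}
$$

*If $u=u'=a(\omega)$ on $(0,s]$ for some $a\in\mathcal A$, then, with $\omega$ as driving noise,*

$$
\tfrac12J(u)+\tfrac12J(u')+\kappa\mathcal D\le J_s(a).\tag{3.6}
$$

**Proof.** Put

$$
\alpha_t=\lambda_tv_t+(1-\lambda_t)v'_t,\qquad \beta_t=\lambda_{\underline t}v_t+(1-\lambda_{\underline t})v'_t .
$$

Both are controls, and $\beta$ is delayed. We have $d\bar Z=\bar Z\alpha1_{(s,T]}\,dB$. Hence $W=B-\int_0^\cdot\alpha1_{(s,T]}dt$ is a Brownian motion under $\bar E$, and Itô's formula gives $d\lambda_t=m_td_t\,dW_t$. Since $m\le1/4$ and $d_t$ is $\mathcal G_{\underline t}$-measurable,

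$$
\bar E(\lambda_T-\tfrac12)^2=\bar E\int_0^Tm_t^2d_t^2\,dt\le\tfrac14\mathcal D .
$$

The first inequality in (3.5) follows from $Z_T-Z'_T=4(\lambda_T-\frac12)\bar Z_T$. For the second, note that on $(s,s+\delta]$ we have $m_{\underline t}=1/4$, and $d_t=u_t-u'_t$ is $\mathcal G_s$-measurable. Also $\bar Z_s=1$.

We turn to (3.6). Here $B+\int_0^{\cdot\wedge s}a\,dt=W+\int_0^\cdot\alpha\,dt$. Using (3.4) and the $\mathcal G_{\underline t}$-measurability of $v_t,v_t'$, we obtain

$$
\tfrac12J(u)+\tfrac12J(u')=\bar E\Big[\Phi\Big(W+\int_0^\cdot\alpha\,dt,N\Big)-\int_0^T\big(\lambda_{\underline t}c(v_t)+(1-\lambda_{\underline t})c(v'_t)\big)dt\Big].
$$

By strong convexity the last integrand is at least $c(\beta_t)+\frac12m_{\underline t}d_t^2$. Lemma 3, applied under $\bar E$, gives

$$
\tfrac12J(u)+\tfrac12J(u')\le J_s(a)-\tfrac12\mathcal D+\Lambda\,\bar E\int_0^T|\lambda_t-\lambda_{\underline t}|\,|d_t|\,dt.\tag{3.7}
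$$

To estimate the last term, use the identity

$$
(\lambda_t-\lambda_{\underline t})\frac{\bar Z_t}{\bar Z_{\underline t}}=m_{\underline t}\Big(\frac{Z_t}{Z_{\underline t}}-\frac{Z'_t}{Z'_{\underline t}}\Big).
$$

Given $\mathcal G_{\underline t}$, both drifts on $(\underline t,t]$ are already known. The two ratios on the right are therefore the densities of two deterministic shifts of Brownian motion, at Cameron–Martin distance $A_t=(\int_{\underline t}^td_r^2\,dr)^{1/2}$. Their $L^1$ distance is $2P(|\mathcal N|\le A_t/2)\le\sqrt{2/\pi}\,A_t$, where $\mathcal N$ is standard normal. Thus

$$
\bar E\big[|\lambda_t-\lambda_{\underline t}|\,\big|\,\mathcal G_{\underline t}\big]\le\sqrt{2/\pi}\;m_{\underline t}A_t .
$$

For $r\le t$, the supermartingale property gives $\bar E[m_{\underline t}d_r^2]\le\bar E[m_{\underline r}d_r^2]$. By Fubini's theorem, $\bar E\int_0^Tm_{\underline t}A_t^2dt\le\delta\mathcal D$. The Cauchy–Schwarz inequality now bounds the last term of (3.7) by $\Lambda\sqrt{2\delta/\pi}\,\mathcal D$. This proves (3.6). ∎

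Write $u\oplus u'$ for the control equal to $u$ up to time $s$ and to $u'$ afterwards. Write $J^I$ for the performance under the noise $\omega^I$.

**Lemma 5** *Let $\kappa>0$, and let $I\subset[0,s]$ be an interval, possibly empty. Let $a,a'\in\mathcal A$ with $J(a)=J_s(a)$, and put $u=a(\omega)$, $u'=a'(\omega^I)$. Suppose that on $[0,s]$ these controls agree outside an interval of length $h$. Then*

$$
J(a')-J^I(u'\oplus u)+\frac\kappa4E\int_s^{(s+\delta)\wedge T}|u-u'|^2dt\le\frac C\kappa\Big(e_I+h\,E\int_0^s|u-u'|^2dt\Big),\tag{3.8}
$$

*where $e_I$ is formed from the states of $u$ under $\omega$ and of $u'$ under $\omega^I$.*

**Proof.** Set

$$
\Psi=\Phi\Big(B+\int_0^{\cdot\wedge s}u\,dt,N\Big),\qquad\Psi'=\Phi\Big(B^I+\int_0^{\cdot\wedge s}u'dt,N^I\Big),
$$

and $Q=E\int_s^T(c(u)-c(u'))dt$. After time $s$ the processes $B$ and $B^I$ have the same increments. Hence (3.4) gives

$$
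\begin{aligned}
J(a)-J(u\oplus u')&=E[(Z_T-Z'_T)\Psi]-Q,\\
J^I(u'\oplus u)-J(a')&=E[(Z_T-Z'_T)\Psi']-Q .
\end{aligned}
$$

By (3.6) for the pair $u$, $u\oplus u'$, the first line is at least $2\kappa\mathcal D$. Subtracting the second line and using (3.5), we get

$$
J(a')-J^I(u'\oplus u)\le2\sqrt{\mathcal D}\,\big(\bar E|\Psi-\Psi'|^2\big)^{1/2}-2\kappa\mathcal D\le\kappa^{-1}\bar E|\Psi-\Psi'|^2-\kappa\mathcal D .
$$

By (3.4), $\bar E|\Psi-\Psi'|^2$ is the average of $E|\Phi_u-\Phi_{u'\oplus u}|^2$ and $E|\Phi_{u\oplus u'}-\Phi_{u'}|^2$. In each pair the noises are $\omega$ and $\omega^I$, and the controls agree after $s$. Now apply Lemma 2 and the second inequality in (3.5). ∎

### 3.5 Existence, differentiability and sufficiency

**Theorem 6** *Assume conditions 1–3, $\delta>0$ and $\Lambda^2\delta<\pi/8$.*

*(i) There is an optimal control $\hat u\in\mathcal A$, unique up to $dt\times P$-null sets.*

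*(ii) The $L^2(0,T)$-valued variable $\hat u$ and the $L^2(G)$-valued optimal states $\hat\Gamma(t)$ belong to $\mathbb D_{1,2}$. If $f_0,f_1,g$ have $\gamma$-derivatives that are uniformly Lipschitz in $\gamma$, the same holds for the functional of [10],*

$$
K(t,\cdot)=\partial_\gamma g(\cdot,\hat\Gamma(T))+\int_t^T\big(\partial_\gamma f_0+\hat u(r)\,\partial_\gamma f_1\big)(r,\cdot,\hat\Gamma(r))\,dr .
$$

*(iii) If condition 4 also holds, then $\hat u$ is the only critical point of $J$.*

**Proof.** (i) Take $s=0$ and a maximizing sequence $u^n\in\mathcal A$, with feedback forms $v^n$. By (3.6), the quantity $\mathcal D$ for the pair $u^n,u^k$ tends to zero as $n,k\to\infty$.

For any pair we have $2\bar Zm=(1/Z+1/Z')^{-1}$. The controls are uniformly bounded, so the Cauchy–Schwarz inequality gives

$$
\Big(E\int_0^T|v-v'|\,dt\Big)^2\le2\mathcal D\;E\int_0^T\big(1/Z_{\underline t}+1/Z'_{\underline t}\big)dt\le C\mathcal D .
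$$

Thus $v^n$ converges in $L^1$, and by boundedness in $L^2$, to some $v\in\mathcal A$. The densities $Z_T^n$ converge in probability and are bounded in $L^4$, so they converge in $L^2$. Let $\hat u$ have feedback form $v$. Passing to the limit in

$$
J(u^n)=E\Big[Z^n_T\Big(\Phi-\int_0^Tc(v^n)\,dt\Big)\Big]
$$

gives $J(\hat u)=J^*$.

If $u,u'$ are both optimal, then $\mathcal D=0$, so $S_u^{-1}=S_{u'}^{-1}$ almost surely. These maps preserve null sets. Hence $S_u=S_{u'}$ almost surely, and $u=u'$.

(ii) Let $I=(r_0,r_1]$, $u=\hat u(\omega)$ and $u'=\hat u(\omega^I)$. Put $y(s)=E\int_0^{s\wedge T}|u-u'|^2dt$. The two controls agree up to $r_0$, so $y(r_1)\le C|I|\le Ce_I$.

For $s\in[r_1,T]$ apply Lemma 5 with $a=a'=\hat u$ and $h=T$. By Lemma 3, $J(\hat u)-J^I(u'\oplus u)\ge0$. Therefore

$$
y(s+\delta)-y(s)\le C\kappa^{-2}\big(e_I+y(s)\big).
$$

After at most $\lceil T/\delta\rceil$ steps we obtain $y(T)\le C'e_I$, with $C'$ independent of $I$. By Lemma 2, a bound of the same form holds for $\sup_tE\|\hat\Gamma(t,\omega)-\hat\Gamma(t,\omega^I)\|^2$. Under the additional hypothesis it then holds for $K$ too. Over any partition,

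$$
\sum_Ie_I=T+2E\int_0^T\|\hat\Gamma\|_V^2\,dt<\infty .
$$

Lemma 1 gives the assertion.

(iii) Let $u$ be critical. We prove $J(u)=J_s(u)$ by backward induction on $s$, in steps of a fixed length $h$. The identity is trivial for $s=T$.

Suppose it holds at $s$, and let $u'\in\mathcal A$ agree with $u$ on $(0,(s-h)^+]$. Put $y=E\int_0^s|u-u'|^2dt$. Lemma 5 with $I=\emptyset$ gives

$$
J(u')-J(u'\oplus u)\le C\kappa^{-1}hy .
$$

Criticality, condition 4 and the strong convexity of $c$ give

$$
J(u'\oplus u)-J(u)\le(Ch-\tfrac12)\,y .
$$

For small $h$, independent of $s$ and $u'$, the sum of the right sides is nonpositive. So the identity holds at $(s-h)^+$. After finitely many steps we reach $J(u)=J^*$, and $u=\hat u$ by (i). ∎

## 4 Applications and Counterexamples

### 4.1 Harvesting with delayed information

Let a population density satisfy

$$
d\Gamma=\big[\tfrac12\Delta\Gamma+b(\Gamma)\big]dt+\sigma(t,x)\big(u(t)dt+dB(t)\big)+\int_{\mathbb R_0}\theta(z)\Gamma(t-)\,\widetilde N(dt,dz).\tag{4.1}
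$$

Here $b$ is Lipschitz, $\sigma$ is bounded, $\theta>-1$ and $\theta\in L^2(\nu)$. For $\sigma\le0$, the control is a harvesting effort with a noisy yield. Conditions 1 and 2 hold, and we assume condition 3.

Let $M$ be the stochastic exponential of $\int\!\!\int\theta\,d\widetilde N$. For $r\le t$, the ratio $M_t/M_r$ is positive and independent of $\mathcal F_r$. It has mean one and bounded second moment.

For two controls put $w=\Gamma^{u'}-\Gamma^u$ and $\beta=u'-u$. Then $w/M$ solves, path by path, a heat equation with source $\sigma\beta/M$ whose potential is a difference quotient of $b$. Let $\mu$ be the first Dirichlet eigenvalue of $-\frac12\Delta$ minus $\operatorname{ess\,sup}b'$, and let $\bar\sigma=\sup_t\|\sigma(t)\|$. The energy estimate and the parabolic comparison principle give

$$
\|w(t)\|\le\bar\sigma\int_0^te^{-\mu(t-r)}\frac{M_t}{M_r}|\beta_r|\,dr,\qquad
\|w(t)\|_\infty\le C\int_0^t\frac{M_t}{M_r}|\beta_r|\,dr.\tag{4.2}
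$$

Suppose that $b,f_0,f_1,g$ have uniformly Lipschitz $\gamma$-derivatives, and that $\beta$ vanishes outside an interval of length $h$. By (4.2), both $\sup_tE\|w(t)\|_\infty^2$ and $E\int|\beta|\|w\|_\infty dt$ are at most $ChE\int\beta^2dt$. Let $Y$ solve the equation linearized at $u$ in the direction $\beta$. Then $w-Y$ solves a linear equation of the same kind with a source bounded by $Cw^2$. So $\sup_tE\|w(t)-Y(t)\|_\infty$ obeys the same bound. Taylor's formula for the rewards now gives condition 4.

Finally, let $\ell_f$ and $\ell_g$ be Lipschitz constants on $L^2(G)$ for $\int_Gf_0\,dx$ and $\int_Gg\,dx$. If $f_1=0$ and $\mu>0$, the first bound in (4.2) gives

$$
\Lambda\le\bar\sigma\sup_{r\ge0}\Big(\ell_ge^{-\mu r}+\frac{\ell_f}{\mu}(1-e^{-\mu r})\Big)=\bar\sigma\max(\ell_g,\ell_f/\mu).
$$

This yields the following result.

**Theorem 7** *In the model (4.1), assume condition 3, $f_1=0$, $\mu>0$, $\delta>0$ and*

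$$
\delta\,\bar\sigma^2\max(\ell_g,\ell_f/\mu)^2<\pi/8 .
$$

*Then, whatever the horizon $T$, there is a unique optimal effort, and it and its state belong to $\mathbb D_{1,2}$. If $b,f_0,g$ have uniformly Lipschitz $\gamma$-derivatives, it is the only critical point.*

### 4.2 The constant $\pi/8$ cannot be improved

**Theorem 8** *Let $\delta,\Lambda_0>0$ satisfy $\Lambda_0^2\delta>\pi/8$. There are two problems of the form (4.1), with $G$ a finite union of intervals, $b$ linear, $\theta=0$ and $C^\infty$ data, that satisfy conditions 1–4 and $\Lambda\le\Lambda_0$. In both, optimal controls exist and take values in a fixed compact subset of the interior of $U$.*

*(a) The first problem has at least two optimal controls, and a critical point that is not optimal.*

*(b) In the second problem, every optimal control $\hat u$ satisfies $\hat u\notin\mathbb D_{q,2}$ and $\hat\Gamma(T)\notin\mathbb D_{q,2}$ for all $q>0$. Moreover, $K(t,x)\notin\mathbb D_{1,2}$ on a nonempty open set of $(t,x)$.*

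The optimal controls in (b) are thus critical points in the sense of [10], at which the Hamiltonian of [10] is not defined.

**Proof.** The idea is to pay the controller approximately $\Lambda_0u(t)\operatorname{sign}(X_t-X_{t-\delta})$, where $X=B+\int_0^\cdot u\,dt$. This makes the estimates in Proposition 4 asymptotically exact.

*Step 1: the data.* Fix $\Lambda_1\in(0,\Lambda_0)$ with $\Lambda_1^2\delta>\pi/8$. For a large integer $n$ put

$$
T=n\delta,\qquad \ell=\delta/n,\qquad t_i=3\delta+i\ell\quad(1\le i\le n(n-4)).
$$

Choose smooth functions $\chi_i,p_i:[0,T]\to[0,1]$ as follows.

- For $i\ge1$, $\chi_i=0$ before $t_i$ and $\chi_i=1$ after $t_i+\ell$.
- For $i\ge1$, $p_i$ is supported in $(t_i+\delta-2\ell,\,t_i+\delta)$. Also $\sum_{i\ge1}p_i\le1$, with equality on $[4\delta,T-\delta]$.
- $\chi_0$ is supported in $(0,\delta)$ and is not identically zero.
- $p_0=0$ on $[0,2\delta]$, $p_0>0$ afterwards, and $p_0=1$ on $[3\delta,T]$.

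Let $G$ be the union of the intervals $G_i=(2\pi i,2\pi i+\pi)$, $0\le i\le n(n-4)$. Take $b(\gamma)=\gamma/2$, $\Gamma(0)=0$, and $\sigma(t,x)=\chi_i(t)\sin x$ on $G_i$. Then

$$
\Gamma(t,x)=Y_i(t)\sin x\ \text{ on }G_i,\qquad Y_i(t)=\int_0^t\chi_i\,(u\,dr+dB).
$$

Choose $\varrho\in C_c^\infty(G)$ with integral one on each $G_i$. Set $f_0=g=0$ and

$$
f_1(t,x,\gamma)=\varrho(x)\,p_i(t)\,\psi_i(\gamma/\sin x)\quad\text{on }G_i .
$$

Here $\psi_i(y)=\Lambda_1\tanh(ny)$ for $i\ge1$, and $\psi_0=\eta\zeta$, where $0\le\eta\le1$ and

$$
\zeta(y)=\exp(-e^{1/y^2})\sin(e^{1/y^2}),\qquad\zeta(0)=0 .
$$

The function $\zeta$ is smooth, $|\zeta|\le1$, and each of its derivatives is bounded.

Let $U=[-\varepsilon,\varepsilon]$. Choose $c$ smooth and even, with $c''\ge1$, with $c(u)=u^2/2$ for $|u|\le\varepsilon/2$, and with $c'(3\varepsilon/4)>\Lambda_0$. Conditions 1–4 hold by Section 4.1. A change of control changes each $Y_i$ by at most $\int|u-u'|dt$, so

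$$
\Lambda\le\Lambda_1+\eta+\varepsilon T\big(n\Lambda_1+\|\zeta'\|_\infty\big).\tag{4.3}
$$

*Step 2: reduction to a deterministic problem.* Let $u\in\mathcal A$. It is deterministic on $[0,\delta]$, so $Y:=Y_0(\delta)$ is a nondegenerate Gaussian variable. It is known to the controller from time $2\delta$ on.

If $i\ge1$ and $p_i(t)\ne0$, then $\int_0^t\chi_i\,dB$ is independent of $\mathcal F_{t-\delta}$, while $u$ on $[0,t]$ is $\mathcal F_{t-\delta}$-measurable. The functions

$$
\psi_{i,t}(y)=E\,\psi_i\Big(y+\int_0^t\chi_i\,dB\Big)
$$

are odd and increasing. Conditioning on $\mathcal F_{t-\delta}$ gives

$$
J(u)=E\Big[j(u)+\eta\zeta(Y)\int_{2\delta}^Tp_0u\,dt-\int_0^{2\delta}c(u)\,dt\Big],\tag{4.4}
$$

where $j$ is the following deterministic functional of the path on $(2\delta,T)$:

$$
j(u)=\int_{2\delta}^T\Big(u(t)\sum_{i\ge1}p_i(t)\,\psi_{i,t}\Big(\int_{2\delta}^t\chi_iu\,dr\Big)-c(u(t))\Big)dt .
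$$

It satisfies $j(-u)=j(u)\le j(|u|)$.

The $U$-valued paths form a weakly compact metrizable subset of $L^2$, on which $j$ is weakly upper semicontinuous. Hence $j(u)+y\int p_0u\,dt$ has a maximizer that can be selected measurably in $y$, and the maximum is Lipschitz in $y$. Use this maximizer with $y=\eta\zeta(Y)$, and take $u=0$ on $(\delta,2\delta]$. The remaining deterministic maximization on $[0,\delta]$ has a solution by the same compactness argument. So optimal controls exist. Moreover, almost every path of any optimal control maximizes $j(u)+\eta\zeta(Y)\int p_0u\,dt$.

*Step 3: choice of the parameters.* On the support of $p_i$, $i\ge1$, both $\int_0^t\chi_i\,dr$ and $\tau^2:=\int_0^t\chi_i^2dr$ lie in $[\delta-3\ell,\delta]$. Therefore

$$
\psi_{i,t}'(0)=\frac{\Lambda_1}{\tau}E[\mathcal N\tanh(n\tau\mathcal N)]\longrightarrow\Lambda_1\sqrt{\frac2{\pi\delta}}
$$

uniformly on these supports as $n\to\infty$. Evaluating $j$ at the constant path $a$, we find

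$$
\lim_{n\to\infty}\ \lim_{a\to0}\ \frac{j(a)}{a^2T}=\Lambda_1\sqrt{\frac{2\delta}{\pi}}-\frac12>0 .
$$

Fix $n$ so that the inner limit is positive. Next fix $\varepsilon$ so small that $j_0:=j(\varepsilon/2)>0$ and the last term of (4.3) is less than $(\Lambda_0-\Lambda_1)/2$. Finally require

$$
\eta\le\min\big(1,\ (\Lambda_0-\Lambda_1)/2,\ j_0/(2\varepsilon T)\big).
$$

Then $\Lambda\le\Lambda_0<c'(3\varepsilon/4)$. By (2.3), truncation at $\pm3\varepsilon/4$ strictly improves any control that it changes. So optimal controls satisfy $|\hat u|\le3\varepsilon/4$.

*Step 4: proof of (a).* Take $\eta=0$. A maximizer $u$ of $j$ is nonzero, since $j(0)=0<j_0$. Both $u$ and $-u$, extended by zero, are optimal. The zero control is critical because $\psi_{i,t}(0)=c'(0)=0$, and it is not optimal.

*Step 5: proof of (b).* Take $\eta>0$, and let $\hat u$ be optimal. Almost surely $\zeta(Y)\ne0$. Since $j(\pm|u|)\ge j(u)$ and $p_0>0$ on $(2\delta,T)$, pathwise optimality forces $\hat u=|\hat u|\operatorname{sign}\zeta(Y)$ there.

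Comparison with the constant path $\frac\varepsilon2\operatorname{sign}\zeta(Y)$ gives $j(\hat u)\ge j_0-\eta\varepsilon T\ge j_0/2$. On the other hand, $j(u)\le\Lambda_1\int\chi_1|u|\,dt$, because $\chi_1=1$ on the support of each $p_i$, $i\ge1$. Thus $F=\int_0^T\chi_1\hat u\,dt$ satisfies

$$
\operatorname{sign}F=\operatorname{sign}\zeta(Y),\qquad|F|\ge c_1:=j_0/(2\Lambda_1).\tag{4.5}
$$

Suppose that $F\in\mathbb D_{q,2}$, where we may take $q\le1$. For small $\vartheta>0$, let $F^\vartheta$ and $Y^\vartheta$ be obtained by replacing $B$ with $B\cos\vartheta+B^\circ\sin\vartheta$, where $B^\circ$ is an independent Brownian motion. Mehler's formula gives

$$
E|F-F^\vartheta|^2\le2\sum_k(1-\cos^k\vartheta)\,k!\|F_k\|^2\le C\vartheta^{2q}.
$$

By (4.5) it follows that

$$
P\big(\zeta(Y)\zeta(Y^\vartheta)<0\big)\le C\vartheta^{2q}.\tag{4.6}
$$

Put $y_\vartheta=(\log(1/\vartheta))^{-1/2}$. On $(0,y_\vartheta)$ the function $e^{1/y^2}$ is convex, and its derivative has modulus at least $2y_\vartheta^{-3}/\vartheta$. The gaps between consecutive zeros of $\zeta$ there are therefore monotone in length and uniformly $o(\vartheta)$. The sign alternates from one gap to the next. Hence, for small $\vartheta$, each sign occupies at least a third of every subinterval of length $\vartheta$.

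Given $Y=y\in(y_\vartheta/3,2y_\vartheta/3)$, the variable $Y^\vartheta$ is Gaussian with mean $y+O(\vartheta^2)$ and standard deviation comparable to $\vartheta$. Its density on $(y,y+\vartheta)$ is at least a positive constant times $1/\vartheta$. The probability in (4.6) is thus at least a positive constant times $y_\vartheta$. This contradicts (4.6) as $\vartheta\to0$.

So $F\notin\mathbb D_{q,2}$. The same holds for $\hat u$, of which $F$ is a bounded linear functional. It also holds for $\hat\Gamma(T)$, which equals $(F+\int_0^T\chi_1dB)\sin x$ on $G_1$.

Finally, for $t<2\delta$ and $x\in G_0$ with $\varrho(x)\ne0$,

$$
K(t,x)=\frac{\eta\varrho(x)}{\sin x}\,\zeta'(Y)\int_{2\delta}^Tp_0\hat u\,dr .
$$

Since $p_0\ge\chi_1$, the integral has the sign of $\zeta(Y)$ and modulus at least $c_1$. So $y\mapsto E[K(t,x)\mid Y=y]$ has no version that is continuous at a simple zero of $\zeta$. If $K(t,x)$ were in $\mathbb D_{1,2}$, this function would lie in $H^1_{\rm loc}(\mathbb R)$, because conditioning on $Y$ maps each chaos into itself. Hence $K(t,x)\notin\mathbb D_{1,2}$. ∎

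**Remark 9** The order $\Lambda^{-2}$ cannot be improved even for an autonomous problem with quadratic cost and only a terminal reward. In (4.1) take $G=(0,\pi)$, $b(\gamma)=\gamma/2$, $\sigma=\sin x$, $\theta=0$ and $\Gamma(0)=0$, so that $\Gamma=X\sin x$. Choose $U=[-\Lambda_0,\Lambda_0]$ and

$$
J(u)=E\Big[\log\cosh(\Lambda_0X_T)-\tfrac12\int_0^Tu^2dt\Big].
$$

Then $\Lambda\le\Lambda_0$. After time $\delta$ this is a full-information problem for $B(t-\delta)+\int_0^tu\,dr$, with terminal reward $g_\delta(y)=E\log\cosh(\Lambda_0(y+B(\delta)))$. By the Hopf–Cole transformation, its value from $y$ is $H(y)=\log E\exp g_\delta(y+B(T-\delta))$. This value is attained by a Lipschitz feedback bounded by $\Lambda_0$.

The control on $[0,\delta]$ must therefore maximize the even function $H(y)-y^2/(2\delta)$ over $|y|\le\Lambda_0\delta$. Since $e^{g_\delta(y)}/\cosh(\Lambda_0y)\to1$ as $|y|\to\infty$, we have $H(y)-H(0)\to\log\cosh(\Lambda_0y)$ as $T\to\infty$. For $\Lambda_0^2\delta>1$ and large $T$, the point $y=0$ is not a maximizer, so uniqueness fails.

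**Remark 10** The constant $\pi/8$ is sharp for the class of problems in Section 3.2. An individual problem may behave well at larger delays. We have not treated the cases $\delta=0$ and $\Lambda^2\delta=\pi/8$. Theorem 6 provides the derivatives $D_tK$ and $D_{t,z}K$ at the optimum. It makes no claim about the further derivatives of the adjoint process that are also assumed in [10].
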